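# Polynomial-time robust sparse recovery at the uniqueness bound from high-precision Fourier measurements of prime length

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the recovery of a $k$-sparse signal of length $N$ from $M$ Fourier measurements, $s$ of which are hit by arbitrary impulses. For prime $N$, the signal is known to be unique when $M\ge 2k+2s$, but existing efficient worst-case methods need $M$ of order $ks$. We give a deterministic polynomial-time algorithm that works whenever $M\ge 2k+2s$, for every set of rows, every complex signal and every impulse pattern. It first replaces the measurements by exact algebraic data through lattice reduction, and then decodes these data one digit at a time over a finite field. When $N$ is a power of two, $O(k\log k)$ random Fourier or cosine rows suffice for any fixed fraction of impulses below $1/2$, if the impulse positions are independent of the rows. All guarantees require high precision, since background noise may be amplified by $2^{O(M^2N^2)}$. For prime $N$ and $k,s$ proportional to $M$, we show that no decoder can avoid an amplification exponential in $M$.

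**Keywords:** Robust sparse recovery; Impulsive noise; Partial Fourier matrix; Uncertainty principle; Lattice reduction

## 1. Introduction

### 1.1. Background

Compressive sensing reconstructs a sparse signal from a small number of linear measurements. Under impulsive noise, the measurements can be written as

$$\mathbf y=\mathbf A\mathbf x+\mathbf e+\mathbf n,\qquad \|\mathbf x\|_0\le k,\quad \|\mathbf e\|_0\le s,\quad \|\mathbf n\|_\infty\le\sigma, \tag{1}$$

where $\mathbf x\in\mathbb C^N$ is the signal, $\mathbf e\in\mathbb C^M$ contains impulses of unrestricted size, and $\mathbf n$ is the background noise. We consider the partial Fourier matrix

$$A_{mj}=\zeta^{jt_m},\qquad \zeta=e^{2\pi\mathrm i/N},\quad 1\le m\le M,\quad 0\le j<N,$$

with rows $t_m\in\{0,\dots,N-1\}$, and later the partial discrete cosine transform (DCT).

A widely used approach is the regularized least-absolute problem

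$$\min_{\mathbf z}\ \|\mathbf A\mathbf z-\mathbf y\|_1+g(\mathbf z). \tag{2}$$

Sun et al. [1] solve (2) by smoothing the loss. In their experiments, which include partial DCT measurements, non-convex penalties $g$ improve on the $\ell_1$-norm. This raises a basic question: how many nonzero entries and how many impulses can any efficient algorithm handle?

For prime $N$, the limit set by uniqueness is known. By Chebotarëv's theorem, every square submatrix of the Fourier matrix is invertible [2]. Hence any $2k$ distinct rows determine a $k$-sparse signal, as observed by Candès, Romberg and Tao [3, Theorem 1.1]. With $s$ impulses and no background noise, the condition becomes

$$M\ge 2k+2s. \tag{3}$$

The decoder behind this statement searches over all supports. Prony's method avoids the search when the rows form an arithmetic progression and $s=0$. For arbitrary rows, we know of no earlier polynomial-time decoder at the bound (3), even for $s=0$.

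With impulses, the known efficient worst-case guarantees involve the product $ks$. For $M=N$, $\ell_1$ minimization succeeds when $k+s$ is below a constant times $\sqrt N$ [4], and ProSparse finds the representations with $ks<N/2$ [5]. Sparse interpolation with errors uses $2k(2s+1)$ structured samples in [6], and $\lfloor 4s/3+2\rfloor k$ samples to produce a list in [7].

Randomness gives other trade-offs. Li [8] and Nguyen and Tran [9] correct a constant fraction of impulses with $O(k\log^2N)$ random rows, provided that the signal has random signs. Li leaves the case of fixed signs open. Chen and De [10] allow arbitrary signs and randomly placed impulses, on the torus and the Boolean cube, with $\tilde O(k^2\log N)$ samples.

### 1.2. Contributions

First, for prime $N$, we attain (3) in deterministic polynomial time for every set of distinct rows (Theorem 1). The supports and the complex amplitudes of $\mathbf x$ and $\mathbf e$ are arbitrary. For $M=N$, this separates $k$ sinusoids from $s$ spikes whenever $k+s\le N/2$.

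Second, when $N$ is a power of two, we recover all $k$-sparse signals from $O(k\log k)$ random Fourier or DCT rows (Theorem 2 and Corollary 1). A fixed fraction below $1/2$ of the measurements may be changed arbitrarily, at positions chosen independently of the rows. No random signs are needed.

Finally, for prime $N$, we show that $2k$ clean measurements suffice when the impulse amplitudes are independent with bounded densities (Theorem 3). We also show that (2) can fail far below the bound (3), for every penalty that is smallest at the origin (Section 5).

These are high-precision results. The recovery error is at most $2^{O(M^2N^2)}\sigma$, so accuracy $\varepsilon$ is guaranteed when the clean measurements are correct to $O(M^2N^2)+\log_2(1/\varepsilon)$ binary places. Methods such as [10] tolerate much more background noise, and our bounds give nothing useful for dense noise of ordinary size.

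### 1.3. Outline and notation

Section 2 develops two reduction methods, and Section 3 combines and analyzes them. Section 4 discusses related algorithms and extensions. Section 5 gives worst-case examples, and Section 6 concludes.

Throughout, $N=p^\nu$ is a prime power, $k\ge1$ and $M\le N$. The input $\mathbf y$ has rational real and imaginary parts, and $\sigma>0$ is a known rational number. Rounding errors are part of $\mathbf n$. *Polynomial time* means a number of bit operations polynomial in $N$ and the input length. We write $\Gamma=2^{CM^2N^2}$, where $C$ is a sufficiently large absolute constant.

For index sets $S$ and $\Omega$, let $\mathbf B_{S,\Omega}=[\mathbf A_S,\mathbf I_\Omega]$ consist of the corresponding columns of $\mathbf A$ and of the identity matrix.

Let $\mathbb K=\mathbb Q(\zeta)$, $\mathcal O=\mathbb Z[\zeta]$ and $\lambda=1-\zeta$. We use the following standard facts [11, Chapters 1–2].

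- The field $\mathbb K$ has degree $D=\varphi(N)\le N$. The product of the $D$ conjugates of a nonzero $\alpha\in\mathcal O$, called its norm, is a nonzero integer.
- The ideal $\lambda\mathcal O$ is prime, $\mathcal O/\lambda\mathcal O=\mathbb F_p$, and $p\mathcal O=\lambda^D\mathcal O$.
- Let $v(\alpha)$ be the exponent of this prime in $\alpha\in\mathbb K$. For nonzero $\alpha\in\mathcal O$, the norm is divisible by $p^{v(\alpha)}$.

Congruences modulo $\lambda^\ell$ are taken in $\mathcal O_\lambda=\{\alpha\in\mathbb K:v(\alpha)\ge0\}$. Every residue class has a representative in $\mathcal O$. The *size* of $\alpha$ is the largest modulus of its conjugates.

## 2. Algebraic reduction methods

The first method passes from approximate complex measurements to exact measurements in $\mathcal O$. The second reduces the exact problem to decoding over $\mathbb F_p$.

### 2.1. The lattice reduction method

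Rounding the entries of $\mathbf y$ separately would destroy the linear relations caused by sparsity. We instead compute a family of relations that generates all of them, without knowing the supports.

**Proposition 1.** *Let a nonzero matrix over $\mathcal O$ have rank at most $M$ and entries of size at most $H$, where $H\ge1$. Then its smallest nonzero singular value is at least $(MH)^{-MN}$.*

The proof is in Appendix A.

An integer array $\mathbf c=(c_{ml})\in\mathbb Z^{MN}$ defines a row vector $\boldsymbol\gamma(\mathbf c)\in\mathcal O^M$ by

$$\gamma_m(\mathbf c)=\sum_{l=0}^{N-1}c_{ml}\zeta^l .$$

Its entries have size at most $\|\mathbf c\|_1$.

**Proposition 2.** *There is a number $H_1=2^{O(MN)}$, depending only on $M$ and $N$, with the following property. From $\mathbf y$ and $\sigma$, one can compute in polynomial time a matrix $\mathbf R$ over $\mathcal O$, with $M$ columns and at most $MN$ rows, such that:*

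1. *Each row has the form $\boldsymbol\gamma(\mathbf c)$, with $\|\mathbf c\|_1\le H_1$ and $|\boldsymbol\gamma(\mathbf c)\mathbf y|\le H_1\sigma$.*
2. *If (1) holds with supports $S$ and $\Omega$, then the row space of $\mathbf R$ over $\mathbb K$ contains the left null space of $\mathbf B_{S,\Omega}$. Consequently, $\ker_{\mathbb K}\mathbf R\subseteq\operatorname{range}_{\mathbb K}\mathbf B_{S,\Omega}$.*
3. *The Euclidean distance from $\mathbf y$ to $\ker_{\mathbb C}\mathbf R$ is at most $2^{O(M^2N^2)}\sigma$.*

**Proof.** Put $n=MN$ and $H=M^M$. Compute $z_{ml}\in\mathbb Q+\mathrm i\mathbb Q$ with $|z_{ml}-\zeta^ly_m|\le\sigma$. Consider the rank-$n$ lattice of vectors

$$\mathbf b(\mathbf c)=\Big(\mathbf c,\ \sigma^{-1}\operatorname{Re}\sum_{m,l}c_{ml}z_{ml},\ \sigma^{-1}\operatorname{Im}\sum_{m,l}c_{ml}z_{ml}\Big),\qquad \mathbf c\in\mathbb Z^n. \tag{4}$$

The LLL algorithm [12] computes in polynomial time a basis $\mathbf b_1,\dots,\mathbf b_n$ whose Gram–Schmidt vectors satisfy

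$$\|\mathbf b_i\|_2^2\le2^{j-1}\|\mathbf b_j^*\|_2^2\qquad(i\le j). \tag{5}$$

Let $r$ be the largest index with $\|\mathbf b_r^*\|_2\le3H$, or $r=0$ if there is none. Write $\mathbf b_i=\mathbf b(\mathbf c_i)$, and take $\boldsymbol\gamma(\mathbf c_1),\dots,\boldsymbol\gamma(\mathbf c_r)$ as the rows of $\mathbf R$.

By (5), $\|\mathbf b_i\|_2\le3\cdot2^{n/2}H$ for $i\le r$. Moreover,

$$\|\mathbf c_i\|_1\le\sqrt n\,\|\mathbf b_i\|_2,\qquad |\boldsymbol\gamma(\mathbf c_i)\mathbf y|\le\sigma\|\mathbf b_i\|_2+\sigma\|\mathbf c_i\|_1 .$$

This gives the first assertion with $H_1=3(1+\sqrt n)2^{n/2}H$.

For the second assertion, let $d$ be the rank of $\mathbf B=\mathbf B_{S,\Omega}$. There is nothing to prove if $d=M$. Otherwise, fix an invertible $d\times d$ submatrix. For each row outside it, Cramer's rule gives a left null vector of $\mathbf B$ supported on that row and the $d$ chosen rows. Its entries are $d\times d$ minors up to sign. These $M-d$ vectors span the left null space.

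Each minor is a sum of at most $d!$ terms $\pm\zeta^l$. Each of these null vectors therefore equals $\boldsymbol\gamma(\mathbf c)$ for an array with $\|\mathbf c\|_1\le(d+1)!\le H$. It annihilates $\mathbf A\mathbf x+\mathbf e$, so

$$\Big|\sum_{m,l}c_{ml}z_{ml}\Big|\le2H\sigma,\qquad\text{and hence}\qquad \|\mathbf b(\mathbf c)\|_2\le3H.$$

Expand $\mathbf b(\mathbf c)$ in the reduced basis, and let $j$ be the last index with a nonzero coefficient. This coefficient is an integer, so $\|\mathbf b_j^*\|_2\le\|\mathbf b(\mathbf c)\|_2\le3H$. Thus $j\le r$, and $\boldsymbol\gamma(\mathbf c)$ is a combination of the rows of $\mathbf R$.

The third assertion is trivial if $\mathbf R$ is empty or zero. Otherwise, Proposition 1 bounds the distance by

$$(MH_1)^{MN}\|\mathbf R\mathbf y\|_2\le(MH_1)^{MN}\sqrt n\,H_1\sigma=2^{O(M^2N^2)}\sigma.\qquad\square$$

Every vector in $\ker_{\mathbb K}\mathbf R$ is thus an exact instance of (1), with supports inside the original unknown supports.

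### 2.2. The digit lifting method

**Definition 1.** A set $\Omega\subseteq\{1,\dots,M\}$ is *admissible* for the given rows if one of the following holds.

- **(P)** $N$ is prime, the $t_m$ are distinct, and $M\ge2k+2|\Omega|$.
- **(Q)** For a given power $q$ of $p$ with $2k\le q\le N$, each residue class modulo $q$ contains more $t_m$ with $m\notin\Omega$ than with $m\in\Omega$, counted with multiplicity.

The decoder knows $k$, the applicable case and, in case (Q), the value of $q$. It does not know $\Omega$.

A polynomial $P(z)=\sum_iP_iz^i$ of degree $d$ acts on a sequence $u(0),\dots,u(N-1)$ by

$$(Pu)(t)=\sum_iP_i\,u(t+i),\qquad0\le t<N-d .$$

Products of polynomials act by composition.

**Lemma 1.** *Let $\Omega$ be admissible, and let $h$ be a sequence over $\mathbb F_p$ with $(z-1)^{2k}h=0$. Then $h$ can be computed in polynomial time from any word in $\mathbb F_p^M$ whose $m$th entry is $h(t_m)$ for all $m\notin\Omega$. In particular, $h=0$ if these entries vanish.*

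**Proof.** In case (P), Newton's difference formula gives $h(t)=\sum_{i<2k}h_i\binom ti$ for some $h_i\in\mathbb F_p$. Since $2k\le p$, this is a polynomial of degree less than $2k$ over $\mathbb F_p$. The Berlekamp–Welch algorithm [13] recovers such a polynomial from its values at $M$ distinct points with at most $(M-2k)/2$ errors.

In case (Q), we have $z^q-1=(z-1)^q$ over $\mathbb F_p$, and $q\ge2k$. Hence $h$ has period $q$, and a majority vote in each residue class recovers it. $\square$

The full spectrum of a signal supported in $S$, where $|S|\le k$, is

$$u(t)=\sum_{j\in S}x_j\zeta^{jt},\qquad 0\le t<N. \tag{6}$$

It satisfies $P_Su=0$, where

$$P_S(z)=(z-1)^{k-|S|}\prod_{j\in S}(z-\zeta^j)\equiv(z-1)^k\pmod\lambda. \tag{7}$$

The reduction of $P_S$ does not depend on $S$, so Lemma 1 applies to the lowest digit of $u$. Simply subtracting that digit would lose the short recurrence. The next proposition subtracts a sequence with a short recurrence of its own, which keeps the order at $2k$ for every digit.

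**Proposition 3.** *Let $\Omega$ be admissible, and let $u$ be of the form (6) with values in $\mathcal O_\lambda$. Let $\mathbf w\in\mathcal O^M$ satisfy $w_m=u(t_m)$ for $m\notin\Omega$. Given $\mathbf w$ and the sequence $u$ modulo $\lambda^\ell$, where $\ell\ge0$, one can compute $u$ modulo $\lambda^{\ell+1}$ using one system of linear congruences and one application of Lemma 1.*

**Proof.** Find $\beta_0,\dots,\beta_{k-1}\in\mathcal O$ such that

$$P(z)=(z-1)^k+\lambda\sum_{i<k}\beta_iz^i\qquad\text{satisfies}\qquad Pu\equiv0\pmod{\lambda^\ell}. \tag{8}$$

These congruences are linear in the $\beta_i$ and involve only the known digits of $u$. By (7), they have a solution. Any solution may be used.

Choose $a(0),\dots,a(k-1)\in\mathcal O$ congruent to the first $k$ values of $u$ modulo $\lambda^\ell$. Extend $a$ to $0\le t<N$ by the recurrence $Pa=0$. Since $P$ is monic, (8) and induction on $t$ give $a\equiv u\pmod{\lambda^\ell}$. Thus

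$$h=(u-a)/\lambda^\ell$$

takes values in $\mathcal O_\lambda$.

From $P_Su=0$ and $Pa=0$ we obtain $(PP_S)h=0$. Reducing modulo $\lambda$ gives

$$(z-1)^{2k}\,\bar h=0\quad\text{over }\mathbb F_p. \tag{9}$$

For each $m$, form the residue of $(w_m-a(t_m))/\lambda^\ell$ modulo $\lambda$, using the symbol $0$ if the numerator is not divisible by $\lambda^\ell$. For $m\notin\Omega$, this symbol is $\bar h(t_m)$. Lemma 1 recovers all of $\bar h$, and

$$u\equiv a+\lambda^\ell\bar h\pmod{\lambda^{\ell+1}}.\qquad\square$$

**Proposition 4.** *Let $\Omega$ be admissible and $|S|\le k$. Then $\mathbf B_{S,\Omega}$ has independent columns. Moreover, suppose that*

$$\mathbf w=\mathbf A\mathbf x'+\mathbf e'\in\mathcal O^M,$$

*where $\mathbf x'$ and $\mathbf e'$ have entries in $\mathbb K$ and are supported in $S$ and $\Omega$. Then their supports can be computed from $\mathbf w$ in polynomial time, without knowledge of $S$ or $\Omega$.*

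The proof, in Appendix B, shows that polynomially many digits suffice.

## 3. Algorithm for the robust recovery problem

### 3.1. The combined framework

Table 1 combines the two methods. The algebraic data are used only to locate the supports. The amplitudes are then fitted to the original measurements.

**Table 1.** Algorithm 1: recovery by lattice reduction and digit lifting.

| Step | Operation |
|---|---|
| Input | The rows $t_m$, the data $\mathbf y$, the bounds $k$ and $\sigma$, and the case of Definition 1. |
| 1 | Compute $\mathbf R$ by Proposition 2. |
| 2 | Compute a $\mathbb Q$-basis of $\ker_{\mathbb K}\mathbf R$, scaled to lie in $\mathcal O^M$. |
| 3 | Apply Proposition 4 to each basis vector. |
| 4 | Let $\hat S$ and $\hat\Omega$ be the unions of the signal supports and of the impulse supports found. |
| Output | The least-squares fit $(\hat{\mathbf x},\hat{\mathbf e})$ of $\mathbf y$ on $\mathbf B_{\hat S,\hat\Omega}$, computed to Euclidean accuracy $\sigma$. |

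### 3.2. Complexity of the proposed algorithm

Step 1 is one lattice reduction in rank $MN$. Step 2 is rational linear algebra with at most $MN$ unknowns, and it produces at most $MN$ vectors of polynomial bit length. Step 3 takes polynomial time by Proposition 4.

Under the hypotheses of Lemma 2 below, the final matrix has independent columns. By Proposition 1, its smallest singular value is at least $M^{-MN}$. Polynomially many bits of its entries therefore suffice for the least-squares fit. Hence the whole algorithm runs in deterministic polynomial time.

### 3.3. Recovery analysis

**Lemma 2.** *Suppose that (1) holds and that the support of $\mathbf e$ is admissible. Then Algorithm 1 returns vectors supported within the true supports, and*

$$\|\hat{\mathbf x}-\mathbf x\|_2+\|\hat{\mathbf e}-\mathbf e\|_2\le\Gamma\sigma. \tag{10}$$

**Proof.** Let $S$ and $\Omega$ be the true supports. By Proposition 2(2), every basis vector from Step 2 satisfies the hypothesis of Proposition 4. Hence $\hat S\subseteq S$ and $\hat\Omega\subseteq\Omega$.

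These basis vectors lie in the range of $\mathbf B_{\hat S,\hat\Omega}$. They also span $\ker_{\mathbb C}\mathbf R$ over $\mathbb C$, because extending the field does not change the rank of $\mathbf R$. By Proposition 2(3), the exact least-squares fit $(\mathbf x^\circ,\mathbf e^\circ)$ has residual at most $2^{O(M^2N^2)}\sigma$. Therefore

$$\|\mathbf A(\mathbf x^\circ-\mathbf x)+(\mathbf e^\circ-\mathbf e)\|_2\le2^{O(M^2N^2)}\sigma+\sqrt M\,\sigma .$$

Both differences are supported within the true supports. The matrix $\mathbf B_{S,\Omega}$ has independent columns by Proposition 4, and its singular values are at least $M^{-MN}$ by Proposition 1. Dividing by this bound and adding the numerical error gives (10). $\square$

**Theorem 1.** *Let $N$ be prime, and let $\mathbf A$ consist of any $M\ge2k+2s$ distinct rows of the Fourier matrix. For all $\mathbf x,\mathbf e,\mathbf n$ satisfying (1), Algorithm 1 runs in deterministic polynomial time and achieves (10). If all nonzero entries of $\mathbf x$ and $\mathbf e$ exceed $\Gamma\sigma$ in modulus, it finds both supports exactly.*

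**Proof.** Condition (P) holds, so Lemma 2 applies. Omitting an entry larger than $\Gamma\sigma$ would contradict (10). $\square$

For composite $N$, condition (3) no longer implies uniqueness. Random rows nevertheless give a nearly linear bound for the usual transform lengths.

**Theorem 2.** *Let $N$ be a power of two, $0<\eta<1/2$ and $0<\delta<1$. Fix $\Omega$ with $|\Omega|\le\eta M$, and draw the rows independently and uniformly. Suppose that*

$$\frac{16k\ln(8k/\delta)}{(1-2\eta)^2}\le M\le N. \tag{11}$$

*With probability at least $1-\delta$, Algorithm 1 achieves (10) in polynomial time simultaneously for all $k$-sparse $\mathbf x$, all $\mathbf e$ supported in $\Omega$ and all $\|\mathbf n\|_\infty\le\sigma$.*

**Proof.** Let $q$ be the least power of two with $q\ge4k$. Then $q<8k\le N$. For a fixed residue class modulo $q$, let $Z$ be the number of its rows indexed outside $\Omega$ minus the number indexed inside $\Omega$. With $b=\sqrt{(1-\eta)/\eta}>1$, independence gives

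$$\Pr(Z\le0)\le\mathbb E\,b^{-Z}\le\exp\Big[\frac Mq\Big(\frac{1-\eta}b+\eta b-1\Big)\Big]\le\exp\Big[-\frac{M(1-2\eta)^2}{2q}\Big].$$

The last step uses $2\sqrt{\eta(1-\eta)}\le1-(1-2\eta)^2/2$.

By (11) and a union bound over the $q$ classes, condition (Q) holds with probability at least $1-\delta$. It then holds for every subset of $\Omega$, and Lemma 2 applies. $\square$

**Remark 1.** The order $k\log k$ is necessary for a guarantee over all signals with these random rows. Let $q'$ be the largest power of two not exceeding $k$. The indicator of a residue class modulo $q'$ is the spectrum of a $q'$-sparse signal. Every class must therefore be sampled, which takes about $q'\ln q'$ draws by the coupon collector bound.

**Remark 2.** Theorem 2 uses the sampling model of [8], specialized to the Fourier matrix, with no assumption on signs. It concerns a different decoder and makes no claim about the convex program studied there.

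## 4. Extensions

### 4.1. Related algorithms

Proposition 2 adapts known ideas. Frank and Tardos [14] replace a vector by an integer vector that obeys the same small linear relations. Håstad et al. [15] find integer relations among real numbers, and Nguyen and Stern [16] use short orthogonal vectors to expose a hidden lattice.

Gamarnik and Zadik [17] apply lattice reduction to regression with discrete coefficients, where a single very precise measurement can suffice. In our setting the amplitudes are arbitrary, and no amount of precision removes the need for (3).

Reduction modulo $1-\zeta$ is the classical route to Chebotarëv's theorem [2]. Treating a linear recurrence as a $p$-adic function goes back to Skolem [18]. Recurrences over residue rings are computed in [19], and linear codes over such rings are decoded digit by digit in [20]. The spectra of $k$-sparse signals do not form a linear code, which is why Proposition 3 fits a new recurrence at every digit.

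### 4.2. Extension to partial DCT matrices

We omit the usual row normalization and write the DCT matrix as

$$C_{tj}=\cos\frac{\pi t(2j+1)}{2N},\qquad0\le t,j<N.$$

**Corollary 1.** *With DCT rows in (1), the signal can be recovered to error $\Gamma\sigma$ in polynomial time in each of the following cases.*

1. *The hypotheses of Theorem 2 hold. The guarantee has the same probability and uniformity.*
2. *$N$ is an odd prime, and the rows include at least $2k+2s+1$ distinct even indices and at least as many distinct odd indices. The impulse positions are arbitrary.*

**Proof.** In the first case, define $\mathbf x'\in\mathbb C^{4N}$ by $x'_{2j+1}=x'_{4N-2j-1}=x_j/2$, with all other entries zero. It is $2k$-sparse, and its spectrum at $t$ is $(\mathbf C\mathbf x)_t$. The proof of Theorem 2 gives condition (Q) with $q\ge4k$. Apply Lemma 2 with length $4N$ and sparsity $2k$.

In the second case, reindex the signal by $i=(N-1)/2-j$. Up to a known sign depending only on the row, the matrix entries are

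$$\cos(2\pi bi/N)\quad\text{for }t=2b,\qquad(-1)^i\sin(2\pi bi/N)\quad\text{for }t=N-2b.$$

An even row therefore gives the spectrum of $(x_i+x_{-i})/2$ at $\pm b$. An odd row gives the spectrum of $(-1)^i(x_i-x_{-i})/2$ at $\pm b$. Each of these two vectors is $2k$-sparse and is observed at no fewer than $4k+4s$ distinct points, at most $2s$ of which are corrupted. Theorem 1 recovers both, and together they determine $\mathbf x$. $\square$

### 4.3. Extension to impulses with random amplitudes

Impulse amplitudes are often modeled by a Gaussian or Cauchy law. Each impulse then costs only one measurement, and the corrupted fraction may approach one.

**Theorem 3.** *Let $N$ be prime and the Fourier rows distinct. Fix a $k$-sparse $\mathbf x$ and a set $\Omega$ with $M-|\Omega|\ge2k$. Let $\mathbf e$ be supported in $\Omega$, with independent real entries there whose densities are bounded by $\rho$. There is a polynomial-time algorithm that, with probability at least $1-\Gamma\rho\sigma$, identifies $\Omega$ and recovers $\mathbf x$ to error $\Gamma\sigma$ for every $\|\mathbf n\|_\infty\le\sigma$.*

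**Proof.** We show that $\Omega$ is the set of zero columns of $\mathbf R$. By Proposition 2(1), every row $\boldsymbol\gamma(\mathbf c)$ of $\mathbf R$ satisfies

$$\|\mathbf c\|_1\le H_1,\qquad|\boldsymbol\gamma(\mathbf c)(\mathbf A\mathbf x+\mathbf e)|\le2H_1\sigma. \tag{12}$$

Fix an array with $\|\mathbf c\|_1\le H_1$ and $\gamma_m(\mathbf c)\ne0$ for some $m\in\Omega$. The norm of $\gamma_m(\mathbf c)$ is a nonzero integer, so $|\gamma_m(\mathbf c)|\ge H_1^{-N}$. Given the other impulses, (12) confines $e_m$ to an interval of length at most $4H_1^{N+1}\sigma$.

There are at most $(3H_1)^{MN}$ such arrays. With probability at least $1-\Gamma\rho\sigma$, none of them satisfies (12). All columns of $\mathbf R$ indexed by $\Omega$ then vanish.

Now let $m\notin\Omega$, and let $S$ be the support of $\mathbf x$. There are at least $k$ other clean rows, and by Chebotarëv's theorem they span the row space of $\mathbf A_S$. Hence $\mathbf B_{S,\Omega}$ has a left null vector with nonzero $m$th entry. By Proposition 2(2), column $m$ of $\mathbf R$ is nonzero.

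Delete the measurements in $\Omega$ and apply Theorem 1 with $s=0$. $\square$

## 5. Worst-case examples

We first check that (3) cannot be weakened. Suppose that $2k\le N$ and $M<2k+2s$. By counting dimensions, some nonzero $2k$-sparse vector $\mathbf h$ is annihilated by $\max\{M-2s,0\}$ chosen rows. Thus $\mathbf A\mathbf h$ is $2s$-sparse. Split $\mathbf h=\mathbf x-\mathbf x'$ into $k$-sparse parts and $\mathbf A\mathbf h=\mathbf e'-\mathbf e$ into $s$-sparse parts. Then $\mathbf A\mathbf x+\mathbf e=\mathbf A\mathbf x'+\mathbf e'$ with $\mathbf x\ne\mathbf x'$.

The next example concerns the precision requirement and the model (2).

**Proposition 5.** *Under the hypotheses of Theorem 1, let $s\ge1$ and $r=\lfloor(k-1)s/(4M)\rfloor$. There are a $k$-sparse $\mathbf x$ and an $s$-sparse $\mathbf e$ with*

$$\|\mathbf x\|_1=1,\qquad\|\mathbf e\|_1\ge1,\qquad\|\mathbf A\mathbf x+\mathbf e\|_\infty\le2^{-r}.$$

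**Proof.** Put $\theta=s/(4M)$, and choose $b$ uniformly from $\{1,\dots,N-1\}$. Let $\Omega$ consist of the $m$ for which $b(t_m-t_1)/N$ is at distance less than $\theta$ from an integer. Then $1\in\Omega$, and

$$\mathbb E(|\Omega|-1)\le\frac{2\theta N(M-1)}{N-1}\le\frac s2 .$$

Fix $b$ with $|\Omega|\le1+\lfloor s/2\rfloor\le s$. Let $J=\lceil1/\theta\rceil$ and

$$Q(z)=\Big(\frac{1+z+\dots+z^{J-1}}J\Big)^r .$$

Its degree is at most $r/\theta\le k-1$, and its coefficients are nonnegative with sum one. Thus $u(t)=Q(\zeta^{b(t-t_1)})$ is the spectrum of a $k$-sparse $\mathbf x$ with $\|\mathbf x\|_1=1$.

For $m\notin\Omega$, summing the geometric series gives $|u(t_m)|\le(2J\theta)^{-r}\le2^{-r}$. Set $e_m=-u(t_m)$ on $\Omega$ and $e_m=0$ elsewhere. Since $e_1=-1$, all three claims follow. $\square$

With $\sigma=2^{-r}$, the observation $\mathbf y=\mathbf 0$ is consistent both with this signal and with the zero signal. Since $\|\mathbf x\|_2\ge k^{-1/2}$, every decoder has worst-case error at least $2^{r-1}k^{-1/2}\sigma$. For $k$ and $s$ proportional to $M$, an amplification of $2^{\Omega(M)}$ is therefore unavoidable, for every set of rows.

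Now take the noiseless observation $\mathbf y=\mathbf A\mathbf x+\mathbf e$, and suppose that $r>\log_2M$. Then

$$\|\mathbf y\|_1<1\le\|\mathbf A\mathbf x-\mathbf y\|_1 .$$

Hence $\mathbf x$ does not minimize (2) for any penalty with $g(\mathbf 0)\le g(\mathbf x)<\infty$, convex or not. The least-absolute model thus fails in the worst case once $ks$ exceeds a constant times $M\log M$. Theorem 1 covers values of $ks$ up to about $M^2/16$.

## 6. Conclusion

For Fourier measurements of prime length and sufficiently high precision, robust sparse recovery is possible in polynomial time throughout the uniqueness range $M\ge2k+2s$. For lengths that are powers of two, $O(k\log k)$ random Fourier or DCT rows suffice without random signs, when the impulses occupy a fixed fraction below $1/2$ of positions chosen independently of the rows.

The algorithm is a complexity result and has not been tested numerically. Two questions remain open: whether the amplification $2^{O(M^2N^2)}$ can be brought close to the lower bound of Section 5, and whether similar guarantees hold for general composite lengths.

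## Appendix A. Proof of Proposition 1

Let $r$ be the rank, and choose an invertible $r\times r$ submatrix $\mathbf G$. Every conjugate of $\mathbf G$ has operator norm at most $rH$, so every conjugate of $\det\mathbf G$ has modulus at most $(rH)^r$. Their product is a nonzero integer. Therefore $|\det\mathbf G|\ge(rH)^{-r(D-1)}$.

The smallest singular value of $\mathbf G$ is at least

$$\frac{|\det\mathbf G|}{(rH)^{r-1}}\ge(rH)^{-rD}\ge(MH)^{-MN}.$$

The $r$th singular value of the whole matrix is at least that of its submatr' $\mathbf G$. $\square$

## Appendix B. Proof of Proposition 4

*Independence.* It suffices to work over $\mathbb K$. Suppose that $\mathbf A\mathbf x'+\mathbf e'=\mathbf 0$, with supports in $S$ and $\Omega$ and with $\mathbf x'\ne\mathbf 0$. The spectrum $u$ of $\mathbf x'$ is nonzero. Multiply by a power of $\lambda$ so that $\min_tv(u(t))=0$. The reduction $\bar u$ is nonzero, vanishes at $t_m$ for $m\notin\Omega$, and is annihilated by $(z-1)^k$ because of (7). This contradicts Lemma 1. Hence $\mathbf x'=\mathbf 0$, and then $\mathbf e'=\mathbf 0$.

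*Number of digits.* If a nonzero $\alpha\in\mathcal O$ has size at most $H$, then $p^{v(\alpha)}$ divides a nonzero integer of modulus at most $H^N$. Thus

$$0\le v(\alpha)\le N\log_2H. \tag{B.1}$$

Let $H_w$ be one plus the sum of the absolute values of the integer coefficients representing $\mathbf w$, and put

$$L=N\lceil\log_2(M^MH_w)\rceil .$$

By independence and Cramer's rule, every nonzero entry of $\mathbf x'$ or $\mathbf e'$ is a quotient of two elements of $\mathcal O$ of size at most $M^MH_w$. By (B.1), its valuation lies in $[-L,L]$.

Multiply $\mathbf w$, $\mathbf x'$ and $\mathbf e'$ by $\lambda^L$. The supports are unchanged, the nonzero entries of $\mathbf x'$ and $\mathbf e'$ now have valuations in $[0,2L]$, and the spectrum $u$ takes values in $\mathcal O_\lambda$. Starting from $\ell=0$, apply Proposition 3 until $u$ is known modulo $\lambda^{\ell_*}$, where

$$\ell_*=2L+\nu D+1 .$$

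*Reading the supports.* We have

$$Nx'_j=\sum_{t=0}^{N-1}u(t)\zeta^{-jt},\qquad e'_m=w_m-u(t_m).$$

Both right-hand sides are known modulo $\lambda^{\ell_*}$. Since $v(N)=\nu D$, each of them is zero exactly when it is zero modulo $\lambda^{\ell_*}$. This determines both supports.

*Bit complexity.* The number $\ell_*$ is polynomial in $N$ and the length of $\mathbf w$. Store elements of $\mathcal O$ in the basis $1,\zeta,\dots,\zeta^{D-1}$, with coefficients reduced modulo $p^{\ell_*}$. This loses no required digit and keeps all bit lengths polynomial.

With additional unknowns $\mu_t\in\mathcal O$, the congruences (8) become $(Pu)(t)=\lambda^\ell\mu_t$, where $u$ is replaced by its stored approximation. In the chosen basis, this is a linear Diophantine system with $O(N^2)$ equations and unknowns and coefficients of polynomial length. Such systems can be solved in deterministic polynomial time [21]. The remaining operations are ring arithmetic, division by $\lambda^\ell$ through rational linear algebra, and Lemma 1. $\square$
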